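# Learning Multidimensional Linear Dynamical Systems by Filtering along Phase Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to predict an arbitrary bounded spatio-temporal sequence, in polynomial time, nearly as well as the best latent-state linear dynamical system on a lattice or a graph. For every fixed spatial dimension and every $\varepsilon>0$, the regret summed over all $S$ sites and $T$ time steps is $T^\varepsilon$ times a polynomial in the local order of the system and in $\log(ST)$. No stability margin, diagonalizability or condition on the phases is needed, although the hidden state has dimension proportional to $S$ and the phases of its eigenvalues trace out whole surfaces. The algorithm keeps its errors uncorrelated with filters supported on curved regions of frequency space.

## 1 Introduction

Many time series are fields: each step brings an image, a reading of a sensor network, or a snapshot of a wave. A linear model of such data keeps a hidden state at every site and updates it from nearby sites. If $U=(U_1,\dots,U_s)$ are the shifts of a periodic lattice with $S$ sites, this linear dynamical system (LDS) reads
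$$
h_t=A(U)h_{t-1}+B(U)x_t+\eta_t,\qquad y_t=C(U)h_t+D(U)x_t+\xi_t. \tag{1}
$$
Here $A,B,C,D$ are matrices of Laurent polynomials and $\eta_t,\xi_t$ are perturbations. A few coefficients describe the system, but its hidden dimension grows with $S$.

For ordinary LDSs, Hazan, Lee, Singh, Zhang and Zhang [1] located the obstacle to efficient prediction in the *phases* of the eigenvalues. Their convex relaxation uses the fact that there are few phases, and their bound depends on a polynomial that vanishes at all of them.

In (1), each spatial frequency has its own phases. Together they form a surface, the dispersion relation of the system. Learning each frequency separately pays for $S$ unknown systems when there is only one. Aggregating over all systems takes time exponential in the number of coefficients. We show that both costs can be avoided.

### 1.1 Our contributions

The learner predicts the entries $y_t(v)\in[-1,1]$ one at a time. The inputs and outputs are arbitrary. If $y^*$ is the output of a noiseless system on the same inputs, put
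$$
\mathsf{Regret}=\sum_{t,v}|y_t(v)-\hat y_t(v)|^2-\sum_{t,v}|y_t(v)-y^*_t(v)|^2 .
$$
For fixed $s$ and $\varepsilon>0$, our algorithm competes with every marginally stable system of degree $d$ with $n$ input channels:
$$
\mathsf{Regret}\le n\cdot\mathrm{poly}\big(d,\log(nST)\big)\cdot T^{\varepsilon}.
$$
It is deterministic and runs in time $\mathrm{poly}(S,T,d,n)$. The magnitudes of the inputs and coefficients enter only through their logarithms.

- The regret is a sum over $ST$ predictions, yet it is polylogarithmic in $S$, and hence in the hidden dimension.
- Undamped waves, Jordan blocks and crossing dispersion surfaces are all allowed. To our knowledge, no polynomial-time algorithm with sublinear regret had been published for this class.
- In the noise model of [1], with perturbations of total energy $L$, the total loss is at most the bound above plus $K\cdot L$. The ratio $K$ is independent of $S$, $T$ and the arrangement of the phases.
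- If $b$ sites must be predicted at once, the bound is multiplied by $b$, and this factor is necessary.

For $s=0$ the factor $T^\varepsilon$ disappears. For $s\ge1$ we give evidence, short of a proof, that polynomial time and polylogarithmic regret are incompatible.

### 1.2 Techniques

Write $r=y-\hat y$ and $\delta=y^*-\hat y$. Then
$$
\mathsf{Regret}=2\,\mathrm{Re}\langle r,\delta\rangle-\|\delta\|^2. \tag{2}
$$
So it suffices to keep the residual $r$ nearly orthogonal to $\delta$. We split $\delta$ into a few pieces, each lying in a low-dimensional space from a list that the learner knows. Defensive forecasting then makes $r$ nearly orthogonal to every space on the list.

The first split is by memory length. At each dyadic time scale we build a bounded filter that cancels all the poles of the comparator. Applied to $\delta$, such a filter gives a filtered version of the inputs and of the learner's *own past predictions*.

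The second split is by frequency. Wherever its denominator is nearly constant, a rational filter is very close to a low-degree polynomial. These regions are thin and curved, and there are too many possibilities to list. However, the system propagates signals at finite speed, so their boundaries matter only up to an error of about $1/T$. At that accuracy, $\mathrm{poly}(d,\log T)\,T^{\varepsilon}$ patches of *constant* degree suffice, and such patches can be listed.

### 1.3 Related work

Spectral filtering was introduced in [2] for symmetric systems and extended to complex eigenvalues in [1], which is the closest work to ours. Later papers treat marginally stable systems and Kalman filters under a decay condition on the predictor [3, 4], or with real predictor eigenvalues [5]. More recent work studies sequence preconditioning [6] and systems with few difficult modes [7]. Pai and Zheng [8] obtain logarithmic regret under nonstochastic noise, and leave open the model-free case with complex marginal eigenvalues. These results do not use spatial structure.

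Multidimensional state-space models go back to Roesser [9] and to Fornasini and Marchesini [10]. They also appear as spatially invariant systems in control [11] and as convolutional state-space layers [12]. Juditsky and Nemirovski [13] estimate signals on lattices under Gaussian noise by fitting a filter that reproduces the signal.

Several of our ingredients are borrowed. The forecaster combines defensive forecasting [14, 15] with the Gaussian mixture used in self-normalized bounds [16]. Annihilating polynomials of norm close to one come from Halász [17], and the bounded quotient $p(z)/p(\rho z)$ is a classical device. Local polynomial models of frequency responses are used in system identification [18]. Multiscale dictionaries of simple patches are used to detect curves in noise [19]. The two geometric theorems we need are from [20, 21]. The new step is the decomposition of $\delta$ in Theorem 2.

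## 2 Preliminaries

### 2.1 Setting

Let $V$ be a set of $S$ sites, and let $\mathbb T$ be the unit circle. The learner is given commuting unitary operators $U_1,\dots,U_s$ on $\mathbb C^V$, with an orthonormal joint eigenbasis and joint eigenvalues $\zeta_1,\dots,\zeta_S\in\mathbb T^s$.

A *signal* is a sequence $u_1,\dots,u_T\in\mathbb C^V$, with $u_t=0$ for $t\le0$. Norms and inner products are Euclidean over all $N=ST$ entries, and $T\ge2$.

A *polynomial of degree at most $d$* is a linear combination of monomials $z^j\zeta^\alpha$ with $0\le j\le d$, $\alpha\in\mathbb Z^s$ and $\|\alpha\|_\infty\le d$. Monomials act on signals by $(z^j\zeta^\alpha u)_t=U^\alpha u_{t-j}$. Power series in $z$ act in the same way.

**Definition.** A *system of degree $d$* consists of polynomials $p$ and $P=(P^1,\dots,P^n)$ of degree at most $d$ such that:

1. $p(0,\zeta)=1$, and $p(z,\zeta)\ne0$ whenever $|z|<1$ and $\zeta\in\mathbb T^s$;
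2. $|P^c|\le R_\Theta$ on $\mathbb T^{s+1}$ for each $c$.

Its output on inputs $x=(x^1,\dots,x^n)$ is the solution $y^*$ of $p\,y^*=Px:=\sum_cP^cx^c$.

Condition 1 says that
$$
p(z,\zeta)=\prod_{i=1}^d\big(1-\lambda_i(\zeta)z\big),\qquad |\lambda_i(\zeta)|\le1\quad(\zeta\in\mathbb T^s).
$$
The definition covers the following models.

- **Lattices.** Suppose (1) has $k$ hidden coordinates and one output per site, and $h_0=0$. Suppose its matrices have degree at most $\ell\ge1$ and norm at most $R\ge1$ on $\mathbb T^s$, and that $A(\zeta)$ has spectral radius at most one there. Take $p=\det(I-zA)$ and $P=C\,\mathrm{adj}(I-zA)B+pD$. Then $d=(k+1)\ell$ and $R_\Theta=(2R)^{k+1}$ suffice.
- **Graphs.** A symmetric matrix $G$ with $\|G\|\le1$ equals $(U_1+U_1^{-1})/2$ for $U_1=e^{i\arccos G}$. So $s=1$ covers systems that are polynomial in a known graph Laplacian, with stability required on the enclosing spectral interval.
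- **Image recursions.** The model $h(a)=\sum_{i=1}^{s+1}A_ih(a-e_i)+Bx(a)$ of [10], on the simplex $\{a\ge0:\sum_i a_i<T\}$, is a lattice system. Take $1+\sum_i a_i$ as time and pad with zeros.

At step $t$ the learner sees the real inputs $x_t$, whose entries are bounded by $R_x$. It then visits the sites in a fixed order. At each site it predicts $\hat y_t(v)$ and then observes $y_t(v)\in[-1,1]$. Each visit is a *round*. Several output channels can be handled by separate learners.

We assume $R_x,R_\Theta\ge1$ and put $Q=2dnNR_xR_\Theta$. Constants in $O(\cdot)$ may depend on $s$ and $\varepsilon$. Running time counts real arithmetic operations and evaluations of elementary functions.

### 2.2 Two results from real algebraic geometry

A subset of $\mathbb R^a$ has *complexity at most $c$* if it is a Boolean combination of at most $c$ inequalities $F>0$, with each $F$ a real polynomial of total degree at most $c$. We view $\mathbb T^{s+1}$ as a subset of $\mathbb R^{2s+2}$.

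**Fact A** (Yomdin–Gromov parametrization; a consequence of [20, Theorem 1]). Fix $a$ and $\kappa$. Let $X\subseteq[-1,1]^a$ have dimension at most $s$ and be defined by at most $a$ polynomial equations of degree at most $\beta$. Then $X$ is the union of the images of $O(\beta^{O(1)})$ maps $(0,1)^s\to X$ of class $C^\kappa$, whose partial derivatives of order at most $\kappa$ are $O(1)$. The constants depend only on $a$ and $\kappa$.

**Fact B** ([21]). Fix $a\ge2$ and $\beta$. Given $I$ polynomials in $a$ variables, with rational coefficients and degree at most $\beta$, one can partition $\mathbb R^a$ into $O(I^{2a-2})$ connected sets of complexity $O(1)$, on each of which every one of the polynomials has constant sign. The constants depend only on $a$ and $\beta$.

It matters that the exponent in Fact B does not depend on $\beta$.

### 2.3 Notation for filters

Let $F(z,\zeta_\nu)=\sum_{j\in\mathbb Z}F_j(\zeta_\nu)z^j$ be a Fourier series on $|z|=1$, or a formal Laurent series. Each $F_j$ acts diagonally in the eigenbasis. The *strictly causal part* of $F$ is the operator
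$$
([F]u)_t=\sum_{j=1}^{t-1}F_j\,u_{t-j}.
$$
Parseval's identity and the $L^1$ bound for the Dirichlet kernel give
$$
\|[F]u\|\le O(\ln T)\,\|F\|_\infty\|u\|. \tag{3}
$$
If $F$ is analytic in $|z|\le1$, then also $\|Fu\|\le\|F\|_\infty\|u\|$.

## 3 Algorithm

For a sufficiently large constant $C_0=C_0(s,\varepsilon)$, we use these parameters:

- precision $\Lambda=\lceil C_0d\ln Q\rceil$, and filter orders $J=720d\Lambda$ and $E=d^2J$;
- polynomial degree $\tau=2dE\Lambda$, and prior width $\sigma=e^{\tau^2}$;
- number of phases $W=200dT$, and number of scales $m_*=\lceil\log_2T\rceil$.

The *frequency grid* consists of the points $(e^{2\pi ia/W},\zeta_\nu)$ with $0\le a<W$ and $1\le\nu\le S$. A *region* is the intersection of the grid with a set of complexity at most $c_0$, where $c_0=c_0(s,\varepsilon)$ comes from Lemma 9.

Let $w_m=2^{-m}/(60d)$. Let $\beta_m$ be the density of a sum of $\Lambda$ independent variables uniform on $[-w_m/\Lambda,w_m/\Lambda]$.

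The *mask* $\chi_{m,\Omega}$ of a region $\Omega$ is defined separately for each $\zeta_\nu$. Take the arcs of length $2\pi/W$ centered at the phases $z$ with $(z,\zeta_\nu)\in\Omega$, and convolve the indicator of their union with $\beta_m$. Masks take values in $[0,1]$. At each scale, the masks of a partition of the grid sum to one.

**Definition.** A *test* is one of the following lists of signals, called its *features*. Throughout, $0\le j\le\tau$ and $\|\alpha\|_\infty\le\tau$.

- The *base test* consists of $\hat y$, the signals $z^j\zeta^\alpha\hat y$ with $j\ge1$, and the signals $z^j\zeta^\alpha x^c$.
- For each $0\le m<m_*$ and each region $\Omega$, the test $(m,\Omega)$ consists of the signals $[\chi_{m,\Omega}\,z^j\zeta^\alpha]u$ with $u\in\{\hat y,x^1,\dots,x^n\}$.

A signal is *simple* if it is a complex linear combination of the features of one test, with coefficient vector of Euclidean norm at most $\sigma$.

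In each round the learner knows the current entry of every feature except $\hat y$, whose current entry it is about to choose. Let $\phi_{i,l}$ be the vector of real and imaginary parts of these entries for test $i$ in round $l$. With $\mathcal T$ the set of tests and $r_l$ the residual in round $l$, define
$$
\mathcal E_j=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\ \mathbb E_{\theta\sim\mathcal N(0,\sigma^2I)}\exp\sum_{l\le j}\Big(r_l\langle\theta,\phi_{i,l}\rangle-\tfrac12\langle\theta,\phi_{i,l}\rangle^2\Big).
$$
Write $\mathcal E_j(a,y)$ for its value when the prediction in round $j$ is $a$ and the outcome is $y$.

> **Algorithm 1: Forecasting with curved phase masks**
>
> 1. List all regions and tests.
> 2. In each round $j=1,\dots,N$, let $\Phi(a)=\frac12\big(\mathcal E_j(a,1)-\mathcal E_j(a,-1)\big)$.
>    - If $\Phi(1)\ge0$, predict $1$.
>    - Otherwise, if $\Phi(-1)\le0$, predict $-1$.
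>    - Otherwise, find $a\in[-1,1]$ with $|\Phi(a)|\le1/N$ by bisection, and predict $a$.

## 4 Analysis

**Theorem 1 (Main).** *Fix $s\ge0$ and $\varepsilon>0$. Algorithm 1 runs in time polynomial in $S,T,d,n$ and $\ln(R_xR_\Theta)$. For all inputs and outputs as in Section 2.1, and every system of degree $d$,*
$$
\|y-\hat y\|^2-\|y-y^*\|^2\le n\,(d\ln Q)^{O(1)}\,T^\varepsilon .
$$
*For $s=0$ this also holds with $\varepsilon=0$.*

The proof combines a structural result with a guarantee for the forecaster. They are proved in Appendices A and B.

### 4.1 Decomposition theorem for multidimensional LDSs

**Theorem 2 (Decomposition).** *Let $y^*$ be the output of a system of degree $d$. Let $\hat y$ be any signal with entries in $[-1,1]$, and put $\delta=y^*-\hat y$. There are simple signals $v_1,\dots,v_I$, with $I\le(d\ln Q)^{O(1)}T^{\varepsilon/2}$, such that*
$$
\Big\|\delta-\sum_iv_i\Big\|\le N^{-1/2},\qquad \|v_i\|\le O(\ln T)\,\|\delta\|+1 .
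$$
*For $s=0$ one may take $\varepsilon=0$.*

The pieces are bounded in terms of $\|\delta\|$ rather than $\|y^*\|$. This lets the negative term in (2) absorb them, and it is the reason the features include $\hat y$.

### 4.2 Correlation bound for simple signals

**Theorem 3.** *Algorithm 1 has the running time stated in Theorem 1. There is $\Gamma=n(d\ln Q)^{O(1)}$ such that its residual $r=y-\hat y$ satisfies*
$$
\mathrm{Re}\langle r,v\rangle\le\sqrt\Gamma\,(\|v\|+1)
$$
*for every simple signal $v$.*

The algorithm keeps $\mathcal E_j$ below $2$. A test that correlated with the residual would make $\mathcal E_j$ large.

### 4.3 The forecaster competes with true LDSs

*Proof of Theorem 1.* Apply Theorem 2 to the predictions of the algorithm, and Theorem 3 to each piece. Since $\|r\|\le2\sqrt N$,
$$
\mathrm{Re}\langle r,\delta\rangle\le2+\sum_i\sqrt\Gamma(\|v_i\|+1)\le Z(\|\delta\|+1),\qquad Z=O(I\sqrt\Gamma\ln T).
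$$
By (2), the regret is at most $2Z\|\delta\|+2Z-\|\delta\|^2\le Z^2+2Z$. ∎

Appendix C proves two consequences. The first includes forecasting a whole frame at a time, which is the case $b=S$.

**Corollary 4 (Batches).** *Suppose each frame is predicted in batches of at most $b\le S$ sites, with feedback only after each batch. Then $b$ times the bound of Theorem 1 is attainable in polynomial time. No algorithm guarantees regret below $b$.*

**Corollary 5 (Adversarial perturbations).** *Let the bounded outputs $y$ be generated by a lattice system (1) as in Section 2.1, with $\|\eta\|^2+\|\xi\|^2\le L$. Run Algorithm 1 with $y_{t-1}$ as an extra input. Then*
$$
\|y-\hat y\|^2\le n(d\ln Q)^{O(1)}T^\varepsilon+K\cdot L,
$$
*where $K$ depends only on the matrix polynomials $A$ and $C$. If each $A(\zeta_\nu)$ is diagonalizable with condition number at most $R_\Psi$, one may take $K=e(1+4k^2R^2R_\Psi^2)$.*

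## 5 Can the factor $T^\varepsilon$ be removed?

Already for $s=1$, a learner with small regret can detect a faint polynomial curve planted in noise. This is an integer analogue of noisy polynomial interpolation [22].

**Proposition 6.** *Let $\kappa\ge2$ and let $M$ exceed an absolute constant. Put $T=4(\kappa+1)M^{2\kappa}$ and $S=T^3$. On the cycle $\mathbb Z_S$ there are fixed inputs and a distribution $\mathsf P$ on $y\in\{\pm1\}^N$ with the following properties, where $\mathsf U$ is the uniform distribution.*

1. *Any algorithm with regret at most $M/4$ against systems of degree $d=O(\kappa\ln T)$, with $R_x=1$ and $R_\Theta=8$, distinguishes $\mathsf P$ from $\mathsf U$ with error probability $O(1/M)$.*
2. *Every polynomial $F(y)$ of total degree at most $\kappa^2$ satisfies*
$$
(\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf U}F)^2\le2e^\kappa M^{1-\kappa}\,\mathrm{Var}_{\mathsf U}F .
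$$

The proof is in Appendix D. Take $M=\kappa^a$ for a large constant $a$, and let $\kappa\to\infty$. A polynomial-time learner with regret $\mathrm{poly}(d,\log N)$ would then solve a detection problem on which polynomials of degree $(\log N)^{2-o(1)}$ fail. Such a failure is a standard sign of computational hardness [23]. It is not a proof of hardness, and the heuristic has known exceptions [24].

## 6 Conclusion

The phase surfaces of a spatially extended LDS can be handled in polynomial time, with regret polylogarithmic in the number of sites and with no stability margin. The exponent in the running time is large and grows with $s$ and $1/\varepsilon$, so a practical version would have to search for regions instead of listing them. It remains open to derive the barrier of Section 5 from a standard hardness assumption, and to treat coefficients that vary from site to site in an unknown way.

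## A Proof of the decomposition theorem

Call a quantity *moderate* if it is at most $(Q\Lambda)^{O(d)}$, and *negligible* if it is at most $(Q\Lambda)^{O(d)}e^{-\Lambda}$. The constants in these exponents will not depend on $C_0$. Since $\ln\Lambda\le O(\ln Q)+\ln C_0$, a large enough $C_0$ makes every negligible quantity below at most $1/Q$.

Let $g=P/p$, viewed as a power series in $z$. The coefficient of $z^j$ in $1/p=\prod_i(1-\lambda_iz)^{-1}$ has modulus at most $(j+1)^d$. So, in each input channel,
$$
|g_j(\zeta)|\le(d+1)R_\Theta(j+1)^d. \tag{4}
$$
In particular, $x$, $\hat y$, $y^*=gx$ and $\delta$ all have moderate norm.

### A.1 Annihilating filters at every time scale

For $0<\rho<1$ and $|w|=1$ we have $|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2$. By the maximum principle,
$$
\left|\frac{1-w}{1-\rho w}\right|\le\rho^{-1/2}\qquad(|w|\le1). \tag{5}
$$
Define a polynomial of degree $d^2$ by
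$$
H(w)=(1-w)\sum_{j<d^2}(e^{-1/d}w)^j .
$$
It has $H(0)=1$ and $H(1)=0$. By (5), $|H|\le e^{1/(2d)}(1+e^{-d})\le e^{1/d}$ on the unit disk.

For $0\le m\le m_*$, put $\rho_m=1-2^{-m}$ and
$$
b_m(w)=\Big(\frac{2^{-m}w}{1-\rho_mw}\Big)^J,\qquad q_m(z,\zeta)=\prod_{i=1}^dH\big(b_m(\lambda_i(\zeta)z)\big).
$$
For $m<m_*$, put
$$
\psi_m=q_{m+1}-q_m,\qquad\gamma_m=\psi_mP/p,\qquad\Pi_m=p(\rho_mz,\zeta)\,p(\rho_{m+1}z,\zeta).
$$
Statements about $\gamma_m$ refer to each of its $n$ components. Let $\Delta_m=2^mJ/4$.

**Lemma 7.** *For $\zeta\in\mathbb T^s$, the following hold.*

1. *The functions $q_m$ and $q_mP/p$ are analytic in $|z|\le1$. There, $|q_m|\le e$ and $|q_mP/p|$ is moderate. Also $q_m(0,\zeta)=1$.*
2. *The coefficients of $z^j$ in $q_m-1$ and in $\psi_m$ are negligible for $j\le\Delta_m$.*
3. *The functions $q_0$ and $q_0P/p$ are polynomials of degree at most $dE$. The functions $\psi_m\Pi_m^E$ and $\gamma_m\Pi_m^E$ are polynomials of degree at most $2dE$.*

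*Proof.* (1) On the unit disk $|b_m|\le1$, so $|q_m|\le e$. Since $b_m(0)=0$, we have $q_m(0,\zeta)=1$.

Next, $|b_m'|\le J2^m$, and $|H'|\le ed^2$ by Bernstein's inequality. Since $H(b_m(1))=0$, the function $H(b_m(w))/(1-w)$ is analytic and bounded by $eE2^m$ on the closed disk. Hence $|q_m/p|\le(eE2^m)^d$, which is moderate.

(2) For $|w|\le(1+2^{-m})^{-1}$ we have $|b_m(w)|\le2^{-J}$. The Schwarz lemma gives $|H(b)-1|\le4|b|$. So $|q_m-1|\le4ed\,2^{-J}$ on the circle $|z|=(1+2^{-m})^{-1}$. By Cauchy's estimate, for $j\le\Delta_m$ the $j$th coefficient is at most
$$
4ed\,2^{-J}e^{J/4}\le4ed\,e^{-\Lambda}.
$$
The claim for $\psi_m$ follows because $\Delta_{m+1}\ge\Delta_m$.

(3) We can write $H(b_m(w))=(1-w)n_m(w)/(1-\rho_mw)^E$ with $\deg n_m\le E-1$. Therefore
$$
q_m=\frac{p\cdot\prod_in_m(\lambda_iz)}{p(\rho_mz,\zeta)^E}.
$$
The product is symmetric in the $\lambda_iz$ and has degree at most $E-1$ in each. So it has total degree at most $E-1$ in their elementary symmetric functions. Up to sign, these functions are the terms $p_j(\zeta)z^j$ of $p$. The product is thus a polynomial of degree at most $d(E-1)$. The claims follow, using $\rho_0=0$. ∎

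### A.2 Partitioning frequency space

On $\mathbb T^{s+1}$, define a continuous logarithm of $\Pi_m$ using principal branches:
$$
\mathcal L_m=\sum_i\mathrm{Log}(1-\rho_m\lambda_iz)+\sum_i\mathrm{Log}(1-\rho_{m+1}\lambda_iz).
$$
Since $2^{m+1}\le2T$,
$$
(2T)^{-2d}\le|\Pi_m|\le4^d,\qquad|\mathrm{Im}\,\mathcal L_m|\le\pi d. \tag{6}
$$
Individual eigenvalues $\lambda_i(\zeta)$ can be very irregular near a crossing. The next lemma shows that $\mathcal L_m$ is regular.

**Lemma 8.** *The function $\mathcal L_m$ is $O(d^22^m)$-Lipschitz on $\mathbb T^{s+1}$.*

*Proof.* It suffices to bound each angular derivative of $\log p(\rho z,\zeta)$ by $3d^2/(1-\rho)$, for $0<\rho<1$. In the variable $z$, the factorization of $p$ gives the bound $d/(1-\rho)$.

Now let one coordinate $w$ of $\zeta$ range over $\mathbb C\setminus\{0\}$, with the others fixed on $\mathbb T$. By Newton's identities, $\sum_i\lambda_i^j$ is a Laurent polynomial in $w$ of degree at most $dj$. It is bounded by $d$ on $|w|=1$. The maximum principle gives
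$$
\Big|\sum_i\lambda_i^j\Big|\le d\max(|w|,|w|^{-1})^{dj}.
$$
Since $\limsup_j|\sum_i\lambda_i^j|^{1/j}=\max_i|\lambda_i|$, we obtain $|\lambda_i|\le\max(|w|,|w|^{-1})^d$.

Hence, for $|z|=1$, the function $w^dp(\rho z,\zeta)$ has no zero with $\rho^{1/d}<|w|<\rho^{-1/d}$. It is an ordinary polynomial in $w$ with at most $2d$ zeros. Each zero is at distance at least $1-\rho^{1/d}\ge(1-\rho)/d$ from $\mathbb T$. So the logarithmic derivative of $p(\rho z,\zeta)$ in $w$ is at most $d+2d^2/(1-\rho)$ on $\mathbb T$. ∎

**Lemma 9.** *There is $c_0=c_0(s,\varepsilon)$ such that, for each $m<m_*$, the torus $\mathbb T^{s+1}$ has a partition into $O((d\ln T)^{O(1)}T^{\varepsilon/2})$ cells of complexity at most $c_0$. On each cell, any two values of $\mathcal L_m$ differ by at most $1/10$. For $s=0$ the power of $T$ is absent.*

*Proof.* **Walls.** Take an arithmetic progression of levels $c$, with spacing $1/20$, that covers the ranges of $\mathrm{Re}\,\mathcal L_m$ and $\mathrm{Im}\,\mathcal L_m$. By (6), $O(d\ln T)$ levels suffice. Each level defines two *walls* in the torus:
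$$
\{|\Pi_m|^2=e^{2c}\}\qquad\text{and}\qquad\{\mathrm{Im}(e^{-ic}\Pi_m)=0\}.
$$
Shift the progression so that no wall is the whole torus. Each wall is then an algebraic set of dimension at most $s$, defined by $s+2$ equations of degree $O(d)$. On a connected subset of a wall of the first kind, $\mathrm{Re}\,\mathcal L_m$ is constant. On a connected subset of a wall of the second kind, $\mathrm{Im}\,\mathcal L_m$ is constant.

**Tubes.** By Lemma 8, there is a rational $\mu=\Theta(d^{-2}2^{-m})$ such that $\mathcal L_m$ changes by at most $1/40$ over distance $2\mu$. Fix a positive integer $\kappa\ge2s(4s+2)/\varepsilon$, taking $\kappa=1$ if $s=0$.

Apply Fact A to every wall. Divide the domain of each resulting map $f$ into $O(\mu^{-s/\kappa})$ small rational boxes. By Taylor's theorem, on each box $f$ is within $\mu$ of a polynomial map $\tilde f$ of degree less than $\kappa$ with rational coefficients. The corresponding *tube* is
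$$
\{u:\ \|u-\tilde f(a)\|\le\mu\text{ for some }a\text{ in the box}\}.
$$
The tubes cover the walls. Every point of a tube is within $2\mu$ of the connected set $f(\text{box})$. There are $O(d^{O(1)}T^{s/\kappa}\ln T)$ tubes. By quantifier elimination, each is defined by rational polynomials and has complexity bounded in terms of $s$ and $\kappa$ alone.

**Cells.** Apply Fact B in $\mathbb R^{2s+2}$ to the polynomials defining the tubes and the torus, and keep the cells inside the torus. The exponent in Fact B is $4s+2$, so our choice of $\kappa$ gives the stated count. Each cell is connected, and each tube either contains it or misses it.

If a cell lies in a tube of the first kind, then $\mathrm{Re}\,\mathcal L_m$ is within $1/40$ of a constant on it. Otherwise the cell meets no wall of the first kind. By connectedness, $\mathrm{Re}\,\mathcal L_m$ then stays between two consecutive levels. In both cases it varies by at most $1/20$. The same argument applies to $\mathrm{Im}\,\mathcal L_m$. ∎

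Intersecting these cells with the grid, and discarding empty sets, gives a partition $\mathcal P_m$ of the grid into regions.

### A.3 Masked filters give simple signals

Fix $m<m_*$ and $\Omega\in\mathcal P_m$. We abbreviate $\chi=\chi_{m,\Omega}$ and drop the subscript $m$ from $\psi,\gamma,\Pi,\Delta$.

**Lemma 10.** *Let $F$ be $\psi$ or a component of $\gamma$. There is a polynomial $\tilde F$ of degree at most $\tau$, with coefficient norm at most $\sigma/\sqrt{n+1}$, such that $\|\chi(F-\tilde F)\|_\infty$ is negligible.*

*Proof.* Let $c$ be the value of $\Pi$ at some point of $\Omega$, and put $Y=1-\Pi/c$.

A point in the support of $\chi$ is obtained from a point of $\Omega$ by rotating $z$ through an angle of at most $\pi/W+w_m\le2w_m$. The angular derivative of $\mathcal L_m$ in $z$ is at most $3d2^m$, so this rotation changes $\mathcal L_m$ by at most $1/10$. Together with Lemma 9, this gives $|Y|\le e^{1/5}-1<1/3$ on the support of $\chi$.

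Set
$$
\tilde F=F\,(1-Y^\Lambda)^E=c^{-E}\,(F\Pi^E)\,(1+Y+\dots+Y^{\Lambda-1})^E .
$$
By Lemma 7(3), this is a polynomial of degree at most $2dE+2dE(\Lambda-1)=\tau$. On the support of $\chi$,
$$
|F-\tilde F|\le|F|\big((1+3^{-\Lambda})^E-1\big),
$$
which is negligible.

On the whole torus, (6) gives $|Y|\le1+(4T)^{2d}$, and so $|\tilde F|\le(8T)^\tau|F|$. By Parseval's identity, the coefficient norm is at most $(8T)^\tau$ times a moderate quantity. For large $C_0$ this is below $e^{\tau^2}/\sqrt{n+1}$. ∎

The mask is not a causal filter. The delay in Lemma 7(2) compensates for this.

**Lemma 11.** *The norm of $[\chi\psi]y^*-[\chi\gamma]x$ is negligible.*

*Proof.* Since $w_m\Delta=3\Lambda$, the Fourier coefficients of $\chi$ satisfy, for $j\neq 0$,
$$
|\chi_j|\le\left|\frac{\sin(jw_m/\Lambda)}{jw_m/\Lambda}\right|^\Lambda\le\Big(\frac{\Delta}{3|j|}\Big)^\Lambda .
$$
So the truncation $\chi^\circ=\sum_{|j|\le\Delta}\chi_jz^j$ has $\|\chi-\chi^\circ\|_\infty\le2\Delta\,3^{-\Lambda}$. By (3) and Lemma 7(1), replacing $\chi$ by $\chi^\circ$ causes a negligible error.

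As $\chi^\circ$ has finitely many terms, we may now compute with formal series, where $\gamma=\psi g$. Write $\psi=\psi'+\psi''$, with $\psi''$ containing the powers $z^j$ for $j\le\Delta$. Then $\chi^\circ\psi'$ contains only positive powers of $z$. Therefore
$$
[\chi^\circ\psi']y^*=\chi^\circ\psi'g\,x=[\chi^\circ\psi'g]x .
$$
The remaining difference is $[\chi^\circ\psi'']y^*-[\chi^\circ\psi''g]x$. The coefficients of $\psi''$ are negligible by Lemma 7(2), and $|\chi_j|\le1$. Only the coefficients $g_j$ with $j\le T+\Delta$ occur, and these are moderate by (4). So both terms are negligible. ∎

*Proof of Theorem 2.* Each $\psi_m$ vanishes at $z=0$, so $\psi_m\delta=[\psi_m]\delta$. The masks of $\mathcal P_m$ sum to one. Telescoping gives
$$
\delta=q_0\delta+\sum_{m<m_*}\ \sum_{\Omega\in\mathcal P_m}[\chi_{m,\Omega}\psi_m]\delta+(1-q_{m_*})\delta .
$$

The last term is negligible by Lemma 7(2), since $\Delta_{m_*}\ge T$.

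The first term equals $(q_0P/p)x-q_0\hat y$. By Lemma 7, it is a combination of the features of the base test with moderate coefficient norm. It is therefore simple, and its norm is at most $e\|\delta\|$.

By Lemmas 10 and 11 and (3), each middle term is within a negligible distance of the simple signal
$$
v_{m,\Omega}=[\chi_{m,\Omega}\tilde\gamma]x-[\chi_{m,\Omega}\tilde\psi]\hat y .
$$
Since $|\chi_{m,\Omega}\psi_m|\le2e$, (3) gives $\|v_{m,\Omega}\|\le O(\ln T)\|\delta\|+1$.

Lemma 9 bounds the number of terms. That number is moderate, so the total error is negligible, and hence at most $1/Q\le N^{-1/2}$. ∎

## B Proof of the correlation bound

### B.1 The potential stays bounded

For $a\in[-1,1]$ and real $u$, Hoeffding's lemma gives
$$
\tfrac{1+a}2\,e^{(1-a)u-u^2/2}+\tfrac{1-a}2\,e^{(-1-a)u-u^2/2}\le1 .
$$
The vectors $\phi_{i,j}$ may depend on the prediction $a$, but they do not depend on the outcome of round $j$. Taking $u=\langle\theta,\phi_{i,j}\rangle$ and averaging, we get
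$$
\tfrac{1+a}2\,\mathcal E_j(a,1)+\tfrac{1-a}2\,\mathcal E_j(a,-1)\le\mathcal E_{j-1}.
$$
The function $\mathcal E_j(a,y)$ is convex in $y$. So for $y\in[-1,1]$,
$$
\mathcal E_j(a,y)\le\tfrac{1+y}2\,\mathcal E_j(a,1)+\tfrac{1-y}2\,\mathcal E_j(a,-1)\le\mathcal E_{j-1}+(y-a)\Phi(a).
$$

In the first two cases of the algorithm, $(y-a)\Phi(a)\le0$. In the third case $\Phi(-1)>0>\Phi(1)$, so a suitable $a$ exists by continuity, and $(y-a)\Phi(a)\le2/N$. Since $\mathcal E_0=1$, this gives $\mathcal E_N\le3$. Continuing each bisection until $|\Phi(a)|\le1/(2N)$, as we may, gives $\mathcal E_N\le2$. The argument below uses only $\mathcal E_N\le3$.

### B.2 From the potential to correlations

Fix a test $i$. Put $\Sigma=\sum_l\phi_{i,l}\phi_{i,l}^\top$ and $u=\sum_lr_l\phi_{i,l}$. The Gaussian expectation for this test equals
$$
\det(I+\sigma^2\Sigma)^{-1/2}\exp\Big(\tfrac12u^\top(\Sigma+\sigma^{-2}I)^{-1}u\Big), \tag{7}
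$$
and it is at most $3|\mathcal T|$.

The feature vectors have dimension at most $d_0=2(n+1)(\tau+1)(2\tau+1)^s$. Their entries are at most $Q^{O(1)}$, by (3). Section B.3 shows that $|\mathcal T|\le Q^{O(1)}$. Hence
$$
u^\top(\Sigma+\sigma^{-2}I)^{-1}u\le2\ln(3|\mathcal T|)+d_0\ln\big(1+\sigma^2Q^{O(1)}\big)\le\Gamma
$$
for some $\Gamma=n(d\ln Q)^{O(1)}$.

If $v$ is a simple signal of this test, then $\mathrm{Re}\,v_l=\langle\theta,\phi_{i,l}\rangle$ for a fixed real $\theta$ with $\|\theta\|\le\sigma$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Re}\langle r,v\rangle=\langle\theta,u\rangle\le\sqrt\Gamma\,\big(\theta^\top\Sigma\theta+1\big)^{1/2}\le\sqrt\Gamma\,(\|v\|+1).
$$

### B.3 Running time

Map each of the $WS$ grid points to its vector of monomials of total degree at most $c_0$. A polynomial inequality becomes a halfspace in a space of constant dimension. Halfspaces cut out $(WS)^{O(1)}$ subsets of these points. They can be listed by inserting the points one at a time and checking each extension with a linear program in constant dimension. Regions are Boolean combinations of $c_0$ such subsets. So there are $(dST)^{O(1)}$ tests, and they can be listed in polynomial time.

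The Fourier coefficients of the masks are explicit finite sums. Thus the features, and $\Phi$ through (7), can be evaluated in polynomial time.

It remains to bound the number of bisection steps. Each past round contributes a factor of at most $e^2$ to the integrand of $\mathcal E_j$. The derivative in $a$ of the current factor is $O(1+\|\theta\|)$. So $\Phi$ is $O(e^{2N}\sigma\sqrt{d_0})$-Lipschitz, and $O(N+\tau^2)$ steps suffice. This completes the proof of Theorem 3. ∎

## C Proofs of the corollaries

### C.1 Batches

Keep $b$ separate potentials, and assign the $j$th site of every batch to the $j$th potential. Apart from the current prediction, the features depend only on the inputs and on earlier frames, so they are available when needed. Each potential receives its feedback before it is used again.

Appendix B therefore applies to the rounds of each potential. Let $v^{(j)}$ be the restriction of a simple signal $v$ to the rounds of potential $j$. Then
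$$
\mathrm{Re}\langle r,v\rangle\le\sqrt\Gamma\sum_{j=1}^b\big(\|v^{(j)}\|+1\big)\le\sqrt{b\Gamma}\,\big(\|v\|+\sqrt b\big).
$$
The proof of Theorem 1 now gives $\mathrm{Re}\langle r,\delta\rangle\le Z\sqrt b\,(\|\delta\|+\sqrt b)$, and so the regret is at most $b(Z^2+2Z)$.

For the lower bound, take $x\equiv1$ and either $y\equiv1$ or $y\equiv-1$. One of the systems $y^*=\pm x$ has zero loss. On a first batch of $b$ sites, the learner's loss averaged over the two signs is at least $b$. This proves Corollary 4. ∎

### C.2 Perturbation analysis

Let $\rho=e^{-1/k}$, $p_\rho=p(\rho z,\zeta)$ and $q=p/p_\rho$. Since $p=\det(I-zA)$ has $k$ factors, (5) gives $|q|\le\sqrt e$. Consider the predictor
$$
y^*=\frac{(p_\rho-p)\,y+Px}{p_\rho}.
$$
The polynomial $p_\rho-p$ is divisible by $z$ and bounded by $2^{k+1}\le R_\Theta$. So $y^*$ is the output of a system of degree $d$ with inputs $x$ and $zy$, and Theorem 1 applies to it.

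Equation (1) gives $y=(P/p)x+C(I-zA)^{-1}\eta+\xi$. Therefore
$$
y-y^*=q\,\xi+\frac{C\,\mathrm{adj}(I-zA)}{p_\rho}\,\eta .
$$
Both filters are analytic in $|z|\le1$ and bounded uniformly in $\zeta\in\mathbb T^s$. Hence $\|y-y^*\|^2\le KL$, with $K$ depending only on $A$ and $C$.

In the diagonalizable case, the second filter is $C\cdot q(I-zA)^{-1}$. The eigenvalues of $q(I-zA)^{-1}$ are $q/(1-\lambda_iz)$. By (5), their modulus is at most $\sqrt e/(1-\rho)\le2k\sqrt e$. So the second filter has norm at most $2k\sqrt e\,RR_\Psi$. The Cauchy–Schwarz inequality gives the value of $K$ in Corollary 5. ∎

## D Proof of Proposition 6

**The distribution.** Let $c$ be a polynomial of degree $\kappa$ whose coefficients are independent and uniform in $\{1,\dots,M^\kappa\}$. For $0\le j<M$ we have $1\le c(j)\le T/4$. Choose distinct angles $\alpha_j\in(2\pi/S)\mathbb Z\cap(0,\pi)$ with $|\cos\alpha_j-j/M|\le\pi/S$. Define
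$$
f^c_t(v)=\frac2{\sqrt N}\sum_{j<M}\cos\Big(\frac{2\pi c(j)(t-1)}T\Big)\cos(\alpha_jv).
$$
Its entries lie in $[-1,1]$. By orthogonality of cosines,
$$
\langle f^c,f^{c'}\rangle=\#\{j<M:c(j)=c'(j)\}. \tag{8}
$$
Under $\mathsf P$, draw $c$ and then draw independent signs $y_t(v)$ with means $f^c_t(v)$. The input is $x_1=f_1^c$, which does not depend on $c$, and $x_t=0$ for $t>1$.

**Part 1.** Let $\vartheta(a)=2\pi c(Ma)/T$. On $[-1,1]$ we have $|\vartheta|\le\pi/2$ and $|\vartheta'|\le\kappa\pi/2$. Truncate the exponential series of $e^{i\vartheta(a)}$ so that the error is at most $T^{-3}$, and multiply by $1-T^{-3}$. This gives a polynomial $\lambda(a)$ of degree $O(\kappa\ln T)$ with $|\lambda|\le1$ on $[-1,1]$.

Let $A(\zeta)$ be the real $2\times2$ matrix of multiplication by $\lambda((\zeta+\zeta^{-1})/2)$. Take $B=e_1$, $C=e_1^\top$ and $D=0$. Since $|\lambda(\cos\alpha_j)-e^{2\pi ic(j)/T}|=O(\kappa T^{-3})$, the output $y^*$ of this system satisfies
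$$
\|y^*-f^c\|=O(\kappa\sqrt M\,T^{-2})\le1 .
$$

Define the *gain* of a real signal $u$ as $\|y\|^2-\|y-u\|^2$. Under $\mathsf P$, given $c$, the gain of $y^*$ has mean at least $M-1$ and variance at most $16M$. By Chebyshev's inequality it is at least $M/2$ with probability $1-O(1/M)$. In that event the learner gains at least $M/4$.

Under $\mathsf U$, the exponential of half the learner's running gain is a supermartingale, because $\cosh a\le e^{a^2/2}$. So the learner gains $M/4$ or more with probability at most $e^{-M/8}$. Comparing its gain with $M/4$ distinguishes the two distributions.

**Part 2.** Expand $F$ in Walsh characters and apply the Cauchy–Schwarz inequality. With $X$ ranging over sets of entries, and $c'$ an independent copy of $c$,
$$
(\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf U}F)^2\le\mathrm{Var}_{\mathsf U}F\sum_{1\le|X|\le\kappa^2}\Big(\mathbb E\prod_{l\in X}f^c_l\Big)^2\le\mathrm{Var}_{\mathsf U}F\sum_{j=1}^{\kappa^2}\frac{\mathbb E\langle f^c,f^{c'}\rangle^j}{j!}.
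$$
The second inequality adds the nonnegative terms indexed by tuples with repeated entries.

The event $c=c'$ has probability $M^{-\kappa(\kappa+1)}$. It contributes at most $eM^{-\kappa}$ to the last sum.

If $c\ne c'$, the overlap (8) is at most $\kappa$. Conditioning on everything except the constant coefficient of $c$ shows that the overlap is nonzero with probability at most $M^{1-\kappa}$. This case contributes at most $e^\kappa M^{1-\kappa}$. Adding the two contributions completes the proof. ∎
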